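# How Far KLFCM Can Self-Anneal—Sharp Jacobian Bounds and Extremal Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract:** KLFCM is a fuzzy clustering algorithm with a fuzzifier $\lambda$ that reduces to EM for Gaussian mixtures when $\lambda=2$. Chaomurilige proved that the spectral radius $r^*$ of its Jacobian matrix at the coincident clustering is at least 1, and proposed choosing $\lambda$ so that $r^*>1$. We study how far this bound can be improved. For any $n$ points that affinely span $\mathbb R^s$, we prove that $\lambda r^*\ge\max\{2,\,s(s+1)/(n-1)\}$. The same bound holds at every fixed point with positive memberships at which two clusters share their center and covariance. Its second term is attained exactly by axial equiangular tight frames, and asymptotically whenever $n=o(s^2/\log s)$. We then study datasets with $r^*=1$ for all $\lambda\ge2$. Every such dataset with at most $(s+1)^2/2$ points consists of two equal groups on parallel hyperplanes. The least possible size $N(s)$ satisfies $s(s+1)/2<N(s)\le(3/4+o(1))s^2$ and $\liminf N(s)/s^2=1/2$, and we determine it exactly for $s\le5$ and $s=15$. Finally, for two clusters, we bound the spectral radius at any fixed point with positive memberships from below in terms of its fuzziness. Certain balanced fixed points in dimensions $4^m-1$ attain this bound asymptotically.

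**Keywords:** KLFCM clustering algorithm; Jacobian matrix; self-annealing; equiangular tight frame; Kerdock code

**MSC:** 68T10; 62H30; 05B15

## 1. Introduction

Fuzzy clustering gives each sample a degree of membership in each cluster, and a fuzzifier controls how soft these assignments are. When the fuzzifier is too large, clusters merge. In the extreme case they all coincide, and the output says nothing about the data. The KLFCM algorithm of Ichihashi, Miyagishi and Honda [1] fits a proportion, a center and a covariance matrix to each cluster, and its fuzzifier $\lambda$ is the weight of a Kullback–Leibler penalty. Its ability to leave the coincident clustering without any change of $\lambda$ is called self-annealing.

Several authors have studied this behavior by linearization. For fixed spherical covariances, Rose, Gurewitz and Fox [2] found the temperature at which coincident centers split. Yu, Chaomurilige and Yang [3] used Jacobian matrices to treat EM and annealed EM with free covariances. Chaomurilige [4] computed the Jacobian matrix of KLFCM, proved that its spectral radius $r^*$ at the coincident clustering is at least 1, and recommended the values of $\lambda$ with $r^*>1$. In those experiments, $\lambda=2$ met this condition on every real dataset except Balance Scale, for which $r^*=1$ at all tested values. Partial merging of clusters was left open.

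The inequality $r^*\ge1$ does not by itself give self-annealing. The eigenvalue 1 is always present, because changing the proportions of identical clusters produces another fixed point. We therefore ask which fuzzifiers guarantee $r^*>1$ for all datasets of a given size and dimension. We also ask how small a dataset that behaves like Balance Scale can be. We call a dataset *inert* if $r^*=1$ for all $\lambda\ge2$, and we write $N(s)$ for the least size of an inert dataset in $\mathbb R^s$.

Throughout, the data affinely span $\mathbb R^s$ and all memberships are positive. Our contributions are the following.

- We prove that $r^*\ge\Lambda_0/\lambda$, where $\Lambda_0=\max\{2,\,s(s+1)/(n-1)\}$. For $\lambda<\Lambda_0$, almost no initialization converges to a positive membership matrix in which two clusters have the same center and covariance. For infinitely many pairs $(n,s)$, the threshold $\Lambda_0$ cannot be increased.
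- We prove that an inert dataset has at least $(s+1)^2+1-2n$ uncorrelated linear features that each take exactly two values, equally often. Thus every inert dataset with $n\le(s+1)^2/2$ contains a perfect two-cluster structure.
- We show that $\liminf N(s)/s^2=1/2$ and $\limsup N(s)/s^2\le3/4$. For $s=1,2,3,4,5,15$, we obtain $N(s)=2,4,8,12,16,128$.
- For two clusters, we prove an inequality between the convergence rate and the non-fuzzy index, which [4] examined experimentally. We construct balanced fixed points that attain it asymptotically.

The bound $r^*\ge2/\lambda$ is implicit in Equation (19) of [4]. The second term of $\Lambda_0$ comes from a trace argument in the style of Welch [5], and its equality cases are the axial frames of Fickus et al. [6]. Two-level orthogonal arrays of strength four are inert, and for them $n>s(s+1)/2$ is Rao's bound [7]. Our structure theorem extends that bound to real-valued inert data and shows that near-equality forces two-level features. Its splitting step adapts an idea from Cariello's work on completely reducible positive maps [8]. Ma, Xu and Jordan [9] bounded the spectral radius of EM from above in terms of overlap, whereas our bound is from below. It uses single-sample perturbations, which Balanov et al. [10] studied for known spherical covariances.

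Section 2 recalls the algorithm, and Section 3 proves the general bounds. Section 4 constructs the extremal datasets. Sections 5 and 6 discuss the results and their limits.

## 2. The KLFCM Clustering Algorithm

Let $X=(x_1,\dots,x_n)$ be points that affinely span $\mathbb R^s$, with repetitions allowed, and put $d=s+1$. Fix $c\ge2$ and $\lambda>0$. Let $M^+$ be the set of $c\times n$ matrices with positive entries and column sums 1. For $U\in M^+$, define

$$n_i=\sum_ku_{ik},\quad \alpha_i=\frac{n_i}{n},\quad v_i=\frac1{n_i}\sum_ku_{ik}x_k,\quad F_i=\frac1{n_i}\sum_ku_{ik}(x_k-v_i)(x_k-v_i)^T.$$

Each $F_i$ is positive definite. Put $z_{ik}=F_i^{-1/2}(x_k-v_i)$ and $q_{ik}=|z_{ik}|^2$. One KLFCM iteration is the smooth map $\theta:M^+\to M^+$ given by

$$\theta_{ik}(U)=\frac{e^{\ell_{ik}}}{\sum_je^{\ell_{jk}}},\qquad \ell_{ik}=\log\alpha_i-\frac{\log\det F_i+q_{ik}}{\lambda}.\tag{1}$$

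Clusters $i\ne j$ are *merged* if $v_i=v_j$ and $F_i=F_j$. A matrix in $M^+$ with constant rows is *coincident*. It is a fixed point at which all clusters are merged. At a fixed point $U$, let $r(U)$ be the spectral radius of the Jacobian $D\theta(U)$. Thus $r^*=r(U^*)$, where $U^*=[1/c]_{c\times n}$.

Matrices carry the Frobenius inner product. For $z\in\mathbb R^s$, let $y=(1,z)\in\mathbb R^d$ and $\varphi(z)=yy^T-I_d$. Then

$$\langle\varphi(z),\varphi(z')\rangle=(1+z^Tz')^2-|z|^2-|z'|^2+s-1.\tag{2}$$

Given a positive probability vector $w$, standardize the data affinely so that $\sum w_kz_k=0$ and $\sum w_kz_kz_k^T=I_s$. Let $\Lambda(X,w)$ be the largest eigenvalue of

$$K_w=\big[\sqrt{w_kw_l}\,\langle\varphi(z_k),\varphi(z_l)\rangle\big]_{k,l=1}^n.$$

This matrix is positive semidefinite, and $K_w\sqrt w=0$. Its nonzero eigenvalues are those of the covariance of $\varphi(z)$, so

$$\Lambda(X,w)=\max\big\{\operatorname{Var}_w(z^TBz+\sqrt2\,a^Tz):\ B=B^T,\ \|B\|^2+|a|^2=1\big\}.\tag{3}$$

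For uniform $w$, we write $K$ and $\Lambda(X)$. Projecting the standardized data onto a subspace only restricts the maximum in (3), so it cannot increase $\Lambda(X)$.

## 3. Lower Bounds and Structure Based on the Jacobian Matrix

We begin by rewriting the Jacobian formula of [4] as a quadratic form. Tangent vectors to $M^+$ are $c\times n$ matrices $\xi$ with zero column sums. We denote their rows by $\xi_i$, and we put

$$(H_i)_{kl}=\lambda+\langle\varphi(z_{ik}),\varphi(z_{il})\rangle.$$

**Lemma 1.** *For $U\in M^+$ and tangent vectors $\xi,\zeta$,*

$$\sum_{i,k}\frac{\zeta_{ik}\,(D\theta(U)\xi)_{ik}}{\theta_{ik}(U)}=\sum_i\frac{\zeta_i^TH_i\xi_i}{\lambda n_i}.\tag{4}$$

*At a fixed point,*

$$r(U)=\max_{\xi\ne0}\frac{\sum_i\xi_i^TH_i\xi_i/(\lambda n_i)}{\sum_{i,k}\xi_{ik}^2/u_{ik}}.\tag{5}$$

*Moreover, $r^*=\max\{1,\Lambda(X)/\lambda\}$.*

**Proof.** Differentiate with respect to $u_{il}$. We have $n_i\,\partial v_i=x_l-v_i$ and $n_i\,\partial F_i=(x_l-v_i)(x_l-v_i)^T-F_i$. Hence

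$$n_i\,\partial\log\det F_i=q_{il}-s,\qquad n_i\,\partial q_{ik}=q_{ik}-2z_{ik}^Tz_{il}-(z_{ik}^Tz_{il})^2.$$

By (2), $\partial\ell_{ik}/\partial u_{il}=(H_i)_{kl}/(\lambda n_i)$. With $\eta_i=H_i\xi_i/(\lambda n_i)$, Equation (1) gives

$$(D\theta\,\xi)_{ik}=\theta_{ik}\Big(\eta_{ik}-\sum_j\theta_{jk}\eta_{jk}\Big).$$

This proves (4), since $\zeta$ has zero column sums. At a fixed point, (4) shows that $D\theta$ is self-adjoint and positive semidefinite for the inner product $\sum\zeta_{ik}\xi_{ik}/u_{ik}$, which gives (5). At $U^*$, the Jacobian acts on each row as $\mathbf 1\mathbf 1^T/n+K/\lambda$, and $K\mathbf 1=0$. □

In particular, $X$ is inert exactly when $\Lambda(X)\le2$.

Vectors $y_1,\dots,y_n\in\mathbb R^d$ form an *equiangular tight frame* if they have equal norms, $\sum y_ky_k^T$ is a positive multiple of $I_d$, and $|y_k^Ty_l|$ is constant for $k\ne l$. The frame is *axial* [6] if it can be rotated and scaled so that every $y_k$ has first coordinate 1.

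**Theorem 1.** *For every $X$ and every positive probability vector $w$,*

$$\Lambda(X,w)\ \ge\ \Lambda_0:=\max\Big\{2,\ \frac{s(s+1)}{n-1}\Big\}.$$

*Furthermore, $\Lambda(X,w)=s(s+1)/(n-1)$ if and only if $w$ is uniform and the vectors $y_k=(1,z_k)$ form an equiangular tight frame.*

**Proof.** Taking $B=0$ in (3) gives the bound 2. By (2) and Jensen's inequality,

$$\operatorname{tr}K_w=\sum_kw_k(|z_k|^4+s)\ge s^2+s.$$

Since $K_w$ has rank at most $n-1$, the second bound follows.

Equality holds exactly when all $|z_k|^2=s$ and $K_w=\Lambda(I-\sqrt w\sqrt w^{\,T})$, where $\Lambda=\Lambda(X,w)$. The diagonal entries then give $w_ks(s+1)=\Lambda(1-w_k)$, so $w$ is uniform. The other entries give

$$(y_k^Ty_l)^2=d-\Lambda\qquad(k\ne l).\tag{6}$$

Standardization gives $\sum y_ky_k^T=nI_d$, so the frame is tight.

Conversely, for such a frame all $|z_k|^2=s$, and $K$ is a linear combination of $I$ and $\mathbf 1\mathbf 1^T$. Since $K\mathbf 1=0$, it has the required form. □

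Because Theorem 1 allows arbitrary weights, it also applies when only some of the clusters merge.

**Theorem 2.** *For every $X$ and $c\ge2$, the following statements hold.*

*(a) A fixed point $U\in M^+$ with two merged clusters has $r(U)\ge\Lambda_0/\lambda$.*

*(b) If $\lambda<\Lambda_0$, the initializations whose iterates converge to a matrix in $M^+$ with two merged clusters form a set of Lebesgue measure zero.*

*(c) If $\lambda>\Lambda(X)$, every initialization sufficiently close to $U^*$ converges geometrically to a coincident matrix.*

**Proof.** (a) If clusters $i$ and $j$ are merged, (1) gives $u_{ik}/n_i=u_{jk}/n_j=:w_k$. Let $f$ be a unit eigenvector of $K_w$ for its largest eigenvalue. Take $\xi_{ik}=-\xi_{jk}=\sqrt{w_k}f_k$, with all other rows zero. The denominator in (5) is $1/n_i+1/n_j$, and the numerator is at least $(1/n_i+1/n_j)\Lambda(X,w)/\lambda$. Now apply Theorem 1.

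(b) We use the following result of Lee et al. [11]. If a $C^1$ self-map of a Euclidean space has an everywhere invertible derivative, then only a null set of points converges to fixed points whose Jacobian has spectral radius greater than 1. The derivative of $\theta$ can be singular, so a reduction is needed.

Let $\mathcal P\subset\mathbb R^n$ consist of the restrictions to $X$ of polynomials of degree at most two. The coordinates $\log(u_{ik}/u_{ck})$, $i<c$, identify $M^+$ with $(\mathbb R^n)^{c-1}$. By (1), $\theta$ maps into the subspace $\mathcal M=\mathcal P^{c-1}$.

At any $U$, consider a tangent vector $\xi$ parallel to $\mathcal M$ in these coordinates. This means that the vectors $p_i=(\xi_{ik}/u_{ik}-\xi_{ck}/u_{ck})_k$ belong to $\mathcal P$. If $D\theta(U)\xi=0$, then (4) gives $\xi_i^TH_i\xi_i=0$ for all $i$. Thus $\sum_k\xi_{ik}=0$ and $\sum_k\xi_{ik}\varphi(z_{ik})=0$, so $\xi_i\perp\mathcal P$. Consequently,

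$$\sum_{i,k}\xi_{ik}^2/u_{ik}=\sum_i\xi_i^Tp_i=0,$$

and $\xi=0$. Hence $\theta|_{\mathcal M}$ has an everywhere invertible derivative, and $\theta:M^+\to\mathcal M$ is a submersion.

A limit in $M^+$ with two merged clusters is a fixed point in $\mathcal M$. By (a), its Jacobian has an eigenvalue greater than 1. The corresponding eigenvector lies in the range of $D\theta$, so it is tangent to $\mathcal M$. By [11], the points of $\mathcal M$ that converge to such limits form a null set. The preimage of a null set under a submersion is null.

(c) Let $\bar U$ be obtained by replacing each row of $U$ by its average. This is an orthogonal projection, and $\theta(\bar U)=\bar U$. Choose $\rho$ with $\Lambda(X)/\lambda<\rho<1$.

On matrices with zero row and column sums, $D\theta(U^*)$ acts row by row as $K/\lambda$. By continuity, $D\theta$ has norm at most $\rho$ on these matrices throughout some ball about $U^*$. In that ball, the mean value inequality gives

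$$\|\theta(U)-\bar U\|\le\rho\|U-\bar U\|.$$

Each step therefore multiplies the distance to the coincident matrices by at most $\rho$, and its length is at most twice that distance. An orbit that starts close enough to $U^*$ stays in the ball and converges geometrically. □

By Theorem 1, $X$ is inert exactly when $\Lambda(X)=2$. We now describe the structure of such datasets.

**Theorem 3.** *Let $X$ be inert, with standardized points $z_k$. There are orthonormal vectors $e_1,\dots,e_b\in\mathbb R^s$, where $0\le b\le s$ and*

$$b\ \ge\ (s+1)^2+1-2n,$$

*such that $e_j^Tz_k\in\{-1,1\}$ for all $j$ and $k$. On any $\min\{b,4\}$ of these features, all sign patterns occur equally often. In particular, $2^{\min\{b,4\}}$ divides $n$. If $n\le(s+1)^2/2$, then $X$ lies on two parallel hyperplanes, with $n/2$ points on each.*

**Proof.** Expectations are averages over the standardized data. By (3), the quadratic form

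$$(a,B)\longmapsto 2|a|^2+2\|B\|^2-\operatorname{Var}(z^TBz+\sqrt2\,a^Tz)$$

is positive semidefinite. It vanishes when $B=0$, so its cross terms vanish. Thus all third moments of $z$ are zero.

*Step 1: the fourth cumulant.* For $s\times s$ matrices $A,A'$, let $T(A,A')=\sum T_{ijkl}A_{ij}A'_{kl}$, where

$$T_{ijkl}=\tfrac12\big(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}-\mathbb E\,z^{(i)}z^{(j)}z^{(k)}z^{(l)}\big)$$

and superscripts denote coordinates. For symmetric $B$,

$$T(B,B)=\|B\|^2-\tfrac12\operatorname{Var}(z^TBz)\in\big[0,\|B\|^2\big].$$

The tensor is symmetric in all four indices. Hence the form depends only on the symmetric parts of its arguments, and it is positive semidefinite on all matrices. The same symmetry gives, for vectors $e,f$,

$$T(ee^T,ff^T)=T(ef^T,ef^T)\ge0.\tag{7}$$

If this number is zero, the Cauchy–Schwarz inequality gives $T(ef^T,\cdot)=0$.

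Let $\mathcal E$ be the space of symmetric $B$ for which $z^TBz$ is constant on the data. It is the kernel of the positive semidefinite form $\langle\cdot,\cdot\rangle-T$ on symmetric matrices. Therefore

$$T(B,A)=\langle B,A\rangle\qquad\text{for all }B\in\mathcal E\text{ and all }A.\tag{8}$$

*Step 2: splitting subspaces.* Call a subspace $V$ *splitting* if $T(ef^T,\cdot)=0$ whenever $e\in V$ and $f\perp V$. Write $B\in\mathcal E$ as $B_+-B_-$, where $B_\pm$ are positive semidefinite with orthogonal ranges. By (7) and spectral decomposition, $T(B_+,B_-)\ge0$. Since

$$\|B_+\|^2+\|B_-\|^2=T(B_+,B_+)+T(B_-,B_-)-2T(B_+,B_-),$$

both $B_+$ and $B_-$ belong to $\mathcal E$.

If $f\perp\operatorname{range}B_+$, then (8) gives $T(B_+,ff^T)=0$. By (7), $T(ee^T,ff^T)=0$ for each eigenvector $e$ of $B_+$ with positive eigenvalue. Hence the range of $B_+$ is splitting, and so is the range of $B_-$.

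*Step 3: the dimension of $\mathcal E$.* Choose an orthogonal decomposition $\mathbb R^s=\bigoplus V_i$ into as many nonzero splitting subspaces as possible. If $V\subset V_i$ is splitting, then so is its orthogonal complement in $V_i$. Thus no $V_i$ has a proper nonzero splitting subspace.

Let $B\in\mathcal E$. For $e\in V_i$ and $f\perp V_i$, (8) gives $e^TBf=0$. So $B=\sum B_i$ is block diagonal. By (7), $T(B_i,B_j)=0$ for $i\ne j$. Hence $\sum T(B_i,B_i)=\sum\|B_i\|^2$, and each $B_i$ belongs to $\mathcal E$. We obtain $\mathcal E=\bigoplus\mathcal E_i$, where $\mathcal E_i$ consists of the elements supported on $V_i$.

For $B\in\mathcal E_i$, Step 2 shows that the ranges of $B_\pm$ are $0$ or $V_i$. Every nonzero element of $\mathcal E_i$ is therefore definite on $V_i$. The trace is thus injective on $\mathcal E_i$, and $\dim\mathcal E_i\le1$.

Let $b$ count the indices with $\dim V_i=\dim\mathcal E_i=1$, and let $e_1,\dots,e_b$ be unit vectors spanning these lines. Each $(e_j^Tz)^2$ is constant and has mean 1, so $e_j^Tz=\pm1$. Every other block that contributes to $\mathcal E$ has dimension at least two. Hence

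$$\dim\mathcal E\le b+\frac{s-b}2=\frac{s+b}2.$$

*Step 4: counting polynomials.* Since the third moments vanish, $z^TBz+a^Tz+a_0$ has variance $\operatorname{Var}(z^TBz)+|a|^2$. It vanishes on the data exactly when $B\in\mathcal E$, $a=0$ and $a_0=-\operatorname{tr}B$. Evaluation at $n$ points has rank at most $n$, so

$$n\ \ge\ \frac{(s+1)(s+2)}2-\dim\mathcal E\ \ge\ \frac{(s+1)^2+1-b}{2}.$$

Finally, products of one, two or three distinct features $e_j^Tz$ have mean zero. For four distinct features, the mean is $-2T(e_ie_j^T,e_ke_l^T)=0$. Expanding the indicator of a sign pattern as a product of factors $(1\pm e_j^Tz)/2$ shows that all patterns are equally frequent. □

We turn to the convergence rate at arbitrary fixed points. For $c=2$, the non-fuzzy index used in [4] is

$$\mathrm{NFI}(U)=1-\frac4n\sum_ku_{1k}u_{2k}.$$

Let $Q_k$ be the squared Mahalanobis distance of $x_k$ from the mean of $X$, computed with the covariance of $X$. The average of the $Q_k$ is $s$.

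**Theorem 4.** *Let $c=2$, let $U\in M^+$ be a fixed point, and put $\bar\alpha=\max\{\alpha_1,\alpha_2\}$. Then*

$$1-\mathrm{NFI}(U)\ \le\ 4\bar\alpha^2\lambda\,r(U)\sum_{k=1}^n\frac1{Q_k^2+s}.$$

*In particular, if $\alpha_1=\alpha_2$ and all $Q_k=s$, then*

$$r(U)\ \ge\ \big(1-\mathrm{NFI}(U)\big)\,\frac{s(s+1)}{\lambda n}.\tag{9}$$

**Proof.** Put $\tilde x_k=(1,x_k)$ and $M_i=n_i^{-1}\sum_ku_{ik}\tilde x_k\tilde x_k^T$. Block inversion gives

$$1+q_{ik}=\tilde x_k^TM_i^{-1}\tilde x_k,\qquad 1+Q_k=\tilde x_k^T(\alpha_1M_1+\alpha_2M_2)^{-1}\tilde x_k.$$

By convexity of matrix inversion, $Q_k\le\alpha_1q_{1k}+\alpha_2q_{2k}\le\bar\alpha(q_{1k}+q_{2k})$.

In (5), take $\xi_{1k}=-\xi_{2k}=1$ and all other entries zero. Since $(H_i)_{kk}=\lambda+s+q_{ik}^2$, the Cauchy–Schwarz inequality yields

$$\frac{\lambda n\,r(U)}{u_{1k}u_{2k}}\ \ge\ \sum_{i=1}^2\frac{s+q_{ik}^2}{\alpha_i}\ \ge\ 4s+(q_{1k}+q_{2k})^2\ \ge\ \frac{s+Q_k^2}{\bar\alpha^2}.$$

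Solve for $u_{1k}u_{2k}$ and sum over $k$. □

## 4. Extremal Datasets

We now test the bounds of Section 3 on exact constructions. Several use characters of finite abelian groups, a standard source of tight frames [6,12]. For a subset $S$ of such a group, let $R_S(h)$ count the ordered pairs in $S^2$ with sum $h$.

**Lemma 2.** *Let $G$ be an abelian group of order $n$. Suppose that $0\in S=-S\subset G$ and $|S|=s+1\ge2$. Then there is a dataset of $n$ points in $\mathbb R^s$ with $\Lambda(X)=\max_{h\ne0}R_S(h)$.*

**Proof.** Index the points by the characters $\chi$ of $G$. For each $g\in S$ of order two, use the coordinate $\chi(g)$. For each remaining pair $\{g,-g\}\subset S\setminus\{0\}$, use $\sqrt2\operatorname{Re}\chi(g)$ and $\sqrt2\operatorname{Im}\chi(g)$.

By orthogonality of characters, these points are standardized. They satisfy $|z_\chi|^2=s$ and $1+z_\chi^Tz_{\chi'}=\sum_{g\in S}\chi(g)\overline{\chi'(g)}$. Since $R_S(0)=s+1$, Equation (2) gives

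$$K_{\chi\chi'}=\frac1n\sum_{h\ne0}R_S(h)\chi(h)\overline{\chi'(h)}.$$

The eigenvalues of $K$ are therefore 0 and the numbers $R_S(h)$ with $h\ne0$. □

**Example 1.** *For $m\ge2$, $n=4^m$ and $s+1=2^{2m-1}\pm2^{m-1}$, there is a dataset with $\Lambda(X)=\Lambda_0=s(s+1)/(n-1)$.*

We use the classical quadric difference sets. Let $S$ be the zero set of a nondegenerate quadratic form $\psi$ on $\mathbb F_2^{2m}$. The two types of form give the two stated sizes. For $h\ne0$, the function $\psi(g+h)+\psi(g)$ is affine and nonconstant in $g$. Thus $S$ and $S+h$ differ in exactly $n/2$ elements, and $R_S(h)=|S|-n/4$ is independent of $h$. Since $\sum_{h\ne0}R_S(h)=s(s+1)$, Lemma 2 gives the claim.

**Example 2.** *If $s\to\infty$ and $s<n=o(s^2/\log s)$, there are datasets of $n$ points in $\mathbb R^s$ with $\Lambda(X)=(1+o(1))\Lambda_0$.*

Take $G=\mathbb Z_n$. Put 0 in $S$, and include each class $\{g,-g\}$ with $g\ne0$ independently with probability

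$$\pi=\min\{1,\ (s+s^{2/3})/(n-1)\}.$$

By Chebyshev's inequality, $|S|\ge s+1$ with probability tending to 1.

Fix $h\ne0$ and write $R_S(h)=\sum_g\mathbf 1[g\in S]\,\mathbf 1[h-g\in S]$. Apart from at most four terms, each summand is Bernoulli with mean $\pi^2$ and shares a class with at most six others. These summands can be divided into seven families, each consisting of independent variables. Bernstein's inequality and a union bound give, with probability tending to 1,

$$\max_{h\ne0}R_S(h)\le n\pi^2+O\big(\sqrt{n\pi^2\log n}+\log n\big)\le(1+o(1))\frac{s^2}n.$$

Apply Lemma 2 and project to dimension $s$. Theorem 1 supplies the matching lower bound.

**Example 3.** *Let $d=s+1=4^m$ and $n=Ld$, where $1\le L\le d/2$. There is a dataset in $\{\pm1\}^s$ with*

$$\Lambda(X)=d^2/n\le(1+1/s)\Lambda_0.$$

*For $L=d/2$, it is inert.*

The Kerdock construction gives $d/2+1$ orthonormal bases of $\mathbb R^d$ such that vectors from different bases have inner product $\pm d^{-1/2}$ [13]. Use one basis as the coordinate system and multiply $L$ of the others by $\sqrt d$. After sign changes, their vectors have the form $y_k=(1,z_k)$ with $z_k\in\{\pm1\}^s$.

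Each basis satisfies $\sum y_ky_k^T=dI_d$, so any union of them is standardized. By (2), $nK$ is block diagonal with blocks $d^2I_d-d\mathbf 1\mathbf 1^T$. Its largest eigenvalue is $d^2$.

**Example 4.** *For each odd prime $p\equiv2\pmod3$, there is an inert dataset of $3p^2$ points in dimension $2(p-1)$.*

We use a parabola construction of the kind used by Xiao and Zhou [14] to pack Lee spheres. In $G=\mathbb Z_3\times\mathbb F_p^2$, let

$$A=\{(1,x,x^2):x\ne0\},\qquad S=A\cup(-A)\cup\{0\}.$$

A nonzero $h$ with first coordinate 0 has at most one representation as a difference of elements of $A$. Hence $R_S(h)\le2$.

If the first coordinate is 2, a representation of $h$ either uses two elements of $A$, or uses 0 and an element of $-A$. Each type contributes at most two ordered pairs, since $x+y$ and $x^2+y^2$ determine $\{x,y\}$. If both types occurred, there would be nonzero $x,y,t$ with $x+y+t=x^2+y^2+t^2=0$. Then $x^2+xy+y^2=0$, so $x/y$ would have order three in $\mathbb F_p^\times$, which is impossible.

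The case of first coordinate 1 follows by negation. Lemma 2 now gives $\Lambda(X)=2$.

**Theorem 5.** *The least size $N(s)$ of an inert dataset satisfies $N(s)\ge s(s+1)/2+1$, with equality exactly for $s=1,2,5$. Moreover,*

$$\liminf_{s\to\infty}\frac{N(s)}{s^2}=\frac12,\qquad\limsup_{s\to\infty}\frac{N(s)}{s^2}\le\frac34,$$

*and the values in Table 1 are exact.*

**Table 1.** Least size of an inert dataset.

| $s$ | 1 | 2 | 3 | 4 | 5 | 15 |
|---|---|---|---|---|---|---|
| $N(s)$ | 2 | 4 | 8 | 12 | 16 | 128 |

**Proof.** Theorem 1 gives the lower bound, and Example 3 then gives the lower limit. By the prime number theorem for arithmetic progressions, there is a prime $p\equiv2\pmod3$ with $s\le2(p-1)\le(1+o(1))s$. Projecting Example 4 to dimension $s$ gives the bound on the upper limit.

For $s\le3$, apply Lemma 2 to the set consisting of 0 and a basis of $\mathbb F_2^s$. For $s=4$, use

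$$S=\{(0,0),(1,0),(5,0),(0,1),(3,1)\}\subset\mathbb Z_6\times\mathbb Z_2.$$

Here $R_S$ equals 1 at $(2,0)$ and $(4,0)$, and equals 2 at the other nine nonzero elements. Examples 1 and 3 with $m=2$ give the datasets for $s=5$ and $s=15$.

It remains to exclude smaller sizes for $s=3,4,15$. Theorem 3 rules out $(s,n)=(3,7)$ and $(4,11)$, because $n$ would have to be even. If $s=15$ and $121\le n\le127$, it gives $b\ge3$. Then 8 would divide $n$, which is impossible.

Finally, suppose that $s\ge2$ and that an inert dataset has $n=s(s+1)/2+1$ points. We use the standard integrality argument for equiangular lines [15]. By (6), the Gram matrix of the $y_k$ is $W=dI+\omega C$, where $\omega^2=s-1$ and $C$ has zero diagonal and all other entries $\pm1$. An off-diagonal entry of $W^2=nW$ shows that $(n-2d)/\omega$ is an integer. Since

$$2(n-2d)=\omega^2(\omega^2-1)-4\ne0,$$

the number $\omega$ is rational, hence an integer, and it divides 4. If $\omega=4$, then $n-2d=118$ is not divisible by 4. Thus $\omega\in\{1,2\}$ and $s\in\{2,5\}$. □

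The last example shows that (9) is asymptotically sharp.

**Example 5.** *Fix $\lambda>0$, $0<t<1$ and $\beta\ge\max\{2/\lambda,\ 1+t\operatorname{artanh}t\}$. As $s=4^m-1\to\infty$, there are datasets with all $Q_k=s$ and $s^2/(\lambda n)\to\beta$ that have two-cluster fixed points satisfying*

$$\alpha_1=\alpha_2,\qquad\mathrm{NFI}(U)=t^2,\qquad r(U)\to(1-t^2)\beta.$$

Take the points $z_k$ of Example 3 with $L=2\lfloor d/(2\lambda\beta)\rfloor$. Set $\sigma_k=1$ on half of the bases and $\sigma_k=-1$ on the others. Let $D$ be diagonal, with $(s-1)/2$ entries equal to 1, as many equal to $-1$, and one zero. Put $\gamma=(\operatorname{artanh}t)/t$, and define $\varepsilon>0$ by

$$\frac{(s-1)\varepsilon^2}{1-t^2\varepsilon^2}=\lambda\gamma.$$

Thus $\varepsilon\to0$. Label the clusters by $\pm$, and set

$$x_k=(I+\varepsilon\sigma_kD)^{1/2}z_k,\qquad u_{\pm,k}=(1\pm t\sigma_k)/2.$$

The data have mean zero and covariance $I$, and all $Q_k=s$. Also $\alpha_\pm=1/2$, $\mathrm{NFI}(U)=t^2$, $v_\pm=0$ and $F_\pm=I\pm t\varepsilon D$. The two determinants agree, and

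$$q_{\pm,k}=1+(s-1)\frac{1\mp t\varepsilon^2\sigma_k}{1-t^2\varepsilon^2}.$$

Hence $(q_{-,k}-q_{+,k})/\lambda=2\sigma_k\operatorname{artanh}t=\log(u_{+,k}/u_{-,k})$, so $U$ is a fixed point.

By (5),

$$r(U)=(1-t^2)\max_{f\ne0}\frac{f^T(H_++H_-)f}{2\lambda n|f|^2}.\tag{10}$$

Write $f=f^0+\mu\mathbf 1+\nu\sigma$, where $f^0$ sums to zero on each half. Then $|f|^2=|f^0|^2+n(\mu^2+\nu^2)$. We have $(1,z_{\pm,k})=\Gamma_{\pm,\sigma_k}y_k$, where $y_k=(1,z_k)$ and, for $\tau\in\{-1,1\}$,

$$\Gamma_{\pm,\tau}=\operatorname{diag}\big(1,\ F_\pm^{-1/2}(I+\varepsilon\tau D)^{1/2}\big)=I+O(\varepsilon)$$

in operator norm. Put $A_\tau=\sum_{k:\sigma_k=\tau}f^0_ky_ky_k^T$. Each half of the $z_k$ is standardized, so

$$\sum_kf_k\varphi(z_{\pm,k})=\sum_\tau\Gamma_{\pm,\tau}A_\tau\Gamma_{\pm,\tau}+n(\nu\mp t\mu)\,\varepsilon\operatorname{diag}(0,DF_\pm^{-1}).$$

The first term has zero diagonal, because the $y_k$ have entries $\pm1$. It is therefore orthogonal to the second.

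By Example 3, the matrices $A_1$, $A_{-1}$ and $A_1+A_{-1}$ all have norm at most $d|f^0|$. The first term thus has norm at most $(1+O(\varepsilon))d|f^0|$. The second has squared norm $(1+o(1))\lambda\gamma n^2(\nu\mp t\mu)^2$. Adding $\lambda(\sum f_k)^2$ and averaging over the two clusters gives, uniformly in $f$,

$$\frac{f^T(H_++H_-)f}{2\lambda n}\le(1+o(1))\Big[\beta|f^0|^2+(1+t^2\gamma)n\mu^2+\gamma n\nu^2\Big].$$

Since $\operatorname{artanh}t<t/(1-t^2)$, we have $\gamma<1+t^2\gamma\le\beta$. Equation (10) now gives $r(U)\le(1+o(1))(1-t^2)\beta$, and (9) gives the matching lower bound.

## 5. Discussion

### 5.1. Discussion of Parameter Selection

The rule $r^*>1$ of [4] is equivalent to $\lambda<\Lambda(X)$. The rule $\lambda<\Lambda_0$ needs only $n$ and $s$, and by Theorem 2(b) it also covers partial merging. For the Sonar data, $n=208$ and $s=60$ give $\Lambda_0\approx17.68$, which exceeds every fuzzifier tabulated for that dataset in [4].

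For the pairs $(n,s)$ of Example 1, no rule based only on $n$ and $s$ can allow any $\lambda>\Lambda_0$. By Theorem 2(c), each such value makes an open set of initializations collapse. Examples 2 and 3 give the asymptotic version of this statement in their ranges.

### 5.2. Discussion of the Self-Annealing Property

Balance Scale is the grid $\{1,\dots,5\}^4$. Its standardized coordinates are independent and symmetric, with fourth moment $1.7$. The variance in (3) is therefore $2-1.3\sum_jB_{jj}^2$, so the dataset is inert. This explains the constant row in Table 3 of [4]. For every $\lambda>2$, all initializations near $U^*$ converge to a coincident clustering, although $r^*\ge1$.

No dataset with $n\le s(s+1)/2$ is inert. For $s(s+1)/2<n\le(s+1)^2/2$, inert datasets exist in infinitely many dimensions, and each of them splits into two equal groups on parallel hyperplanes. The equality $r^*=1$ should therefore not be read as evidence that clusters are absent.

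### 5.3. Discussion of the Convergence Rate

Consider data with all $Q_k=s$ and two clusters of equal proportion. By (9), every attracting fixed point in $M^+$ satisfies

$$\mathrm{NFI}(U)\ge1-\frac{\lambda n}{s(s+1)}.$$

Such a partition is nearly hard whenever $\lambda n$ is much smaller than $s^2$, whether or not the data contain separated groups.

This limit on fuzziness is asymptotically sharp. Suppose that $\beta>1$ and $\beta\ge2/\lambda$. At $t^2=1-1/\beta$ we have $1+t\operatorname{artanh}t<\beta$. Example 5 therefore applies for all slightly larger $t$, and its fixed points are attracting for large $s$.

## 6. Conclusions

We strengthened the bound $r^*\ge1$ to $r^*\ge\max\{1,\Lambda_0/\lambda\}$, extended the term $\Lambda_0/\lambda$ to partially merged clusterings, and showed that it is attained for infinitely many sizes and dimensions. Inert datasets need more than $s(s+1)/2$ points, Kerdock datasets reach this size asymptotically, and every inert dataset with at most $(s+1)^2/2$ points has a two-level feature. For two clusters, the same quadratic scale links fuzziness to the convergence rate.

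Our dynamical statements do not cover the borderline case $\lambda=\Lambda(X)$, or limits in which a cluster vanishes or a covariance becomes singular. We have also not determined whether $N(s)/s^2$ tends to $1/2$ through all dimensions, or whether $N(4^m-1)=2^{4m-1}$ for $m\ge3$.
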